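\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\allowdisplaybreaks

\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{algorithm}{Algorithm}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\Diag}{Diag}

\begin{document}

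\title{Superlinear Convergence of an Interior Point Algorithm on Hyperbolic Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sim's superlinear convergence theorem \cite{Sim} concerns a predictor-corrector algorithm with the dual HKM direction, applied to the homogeneous model of a linear semi-definite feasibility problem. It assumes strict complementarity and a strictly dual feasible initial iterate, and it gives no order of convergence. For general hyperbolicity cones, the known result \cite{NT} needs a sharp, hence unique, dual solution and a further bound along the central path. In this paper, we extend the dual HKM direction to every pointed hyperbolicity cone and give the algorithm a new rule for the predictor step length. The algorithm keeps its single corrector step and its $O(\sqrt n\ln(1/\epsilon))$ iteration bound, and it needs no feasible point to start. On the homogeneous model of an arbitrary hyperbolic program, it converges superlinearly if and only if the model has a strictly complementary solution. The Q-order is then at least $(7-\sqrt{17})/2\approx1.438$. Under the same hypothesis, a variant that eventually uses one matrix factorization per iteration attains any prescribed Q-order.
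\end{abstract}

\section{Introduction}

Linear, second-order cone and semi-definite programs (SDPs) all optimize a linear function over an affine section of a hyperbolicity cone. Problems of this form are called hyperbolic programs, and G\"uler \cite{Guler} showed that interior point methods apply to them. According to a recent preprint \cite{OpenAI}, some hyperbolicity cones have no semi-definite lift, so results for this class cannot be obtained just by rewriting its members as SDPs. The linear semi-definite feasibility problems (LSDFPs), which are SDPs with zero cost or zero right-hand side, form a small subclass.

We study an infeasible predictor-corrector algorithm of Mizuno-Todd-Ye type \cite{MTY} on the homogeneous feasibility model. Polynomial iteration bounds for such algorithms are due to Potra and Sheng \cite{PS} for SDPs and to Skajaa and Ye \cite{SY} for nonsymmetric cones. Our subject is the local rate of convergence.

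Most of what is known about this rate concerns SDPs with a strictly complementary solution. With the AHO direction, quadratic convergence is available \cite{KSS2,LM}. With the HKM or NT direction, superlinear convergence has been obtained when the iterates approach the central path tangentially \cite{KSS1,LSZ,PS2}, which can be enforced by shrinking the neighborhood and repeating the corrector step. Sim instead restricts the problem to an LSDFP and places conditions on the initial iterate \cite{Sim11,Sim19}. His most recent theorem \cite{Sim} asserts superlinear convergence on the homogeneous model of an LSDFP with zero cost, provided that the initial iterate is strictly dual feasible. Such an iterate has to be found by solving an auxiliary SDP. Without strict complementarity, Mohammad-Nezhad, Sampourmahani and Terlaky \cite{MST} obtain high orders for SDPs from reparametrized AHO paths, under a uniform regularity condition on these paths.

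Beyond SDPs, the closest result is that of Nesterov and Tun\c{c}el \cite{NT}, whose dual path-following method covers hyperbolicity cones. They assume primal and dual strict feasibility, a sharp dual optimal solution, and a bound on the barrier Hessian applied to that solution along the central path. Sharpness excludes multiple dual solutions. It also fails for a problem as simple as maximizing a linear function over a disc.

In this paper, we show that strict complementarity alone suffices on every hyperbolic program. Compared with the theorem of \cite{Sim}, our main result, Theorem \ref{thm:main},
\begin{enumerate}[(i)]
\item allows any pointed hyperbolicity cone and any cost;
\item needs neither a strictly feasible point nor a feasible initial iterate;
\item gives the explicit Q-order $(7-\sqrt{17})/2$, together with convergence of the iterates;
\item shows that the one remaining hypothesis, strict complementarity, is necessary.
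\end{enumerate}
For SDPs, our algorithm solves the same two linear systems per iteration as the algorithm in \cite{Sim}. What changes is the step length rule: a long predictor step has to end close to the central path. This is a form of the narrowing used in \cite{KSS1,LSZ,NT}, but it costs no additional corrector step. Theorem \ref{thm:high} then raises the order to any prescribed value.

Two steps make these results possible. The first is to write the dual HKM direction in terms of the third derivative of the barrier. A similar third-order expression is used by Dahl and Andersen \cite{DA} as a corrector term. The second is to rescale the problem at a strictly complementary solution, and to prove that the rescaled hyperbolic polynomials have a limit whose cone is still pointed. Rescaling matrix blocks by powers of $\sqrt\mu$, where $\mu$ is the path parameter, and exploiting the sign of $\sqrt\mu$, is familiar from work on analyticity of SDP paths \cite{Halicka,PrS}. In our setting there are no matrix blocks, and we rely on the Helton-Vinnikov theorem, which Renegar and Sondjaja \cite{RS} used earlier to carry an interior point analysis over to hyperbolic programs.

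Section \ref{sec:model} introduces the problem and its homogeneous model. Section \ref{sec:lcp} writes the model as a complementarity problem and constructs the rescaling. Section \ref{sec:alg} contains the algorithms and the convergence theorems, and Section \ref{sec:concl} concludes. The appendix collects the facts on hyperbolic polynomials that we use.

\subsection{Notations}

Let $E$ be a Euclidean space. A homogeneous polynomial $p$ of degree $\nu$ on $E$ is \emph{hyperbolic} with respect to $s$ if $p(s)>0$ and, for each $a\in E$, all roots of $\lambda\mapsto p(\lambda s-a)$ are real. These $\nu$ roots are the \emph{eigenvalues of $a$ at $s$}, and $|a|_s$ is their largest absolute value. The points with nonnegative eigenvalues form the \emph{hyperbolicity cone} $K$. By \cite{Garding}, $K$ is closed and convex, its interior consists of the points with positive eigenvalues, and $p$ is hyperbolic with respect to each interior point, with the same cone. We write $K^*$ for the dual cone, $\ri$ for relative interior, and $a\preceq b$ for $b-a\in K$. For matrices and self-adjoint operators, $\preceq$ is the usual semi-definite order.

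Let $K$ be pointed, $F=-\ln p$ and $s\in\inte K$. Then $F''(s)$ is positive definite. We put $\ip ab_s=\ip{F''(s)a}{b}$, with norm $\|\cdot\|_s$ and dual norm $\|\cdot\|_s^*$, and
\[
a\circ b:=-\tfrac12F''(s)^{-1}F'''(s)[a,b].
\]
The base point of this product will be clear from the context. The form $\ip{a\circ b}{c}_s$ is symmetric in its three arguments. A \emph{representation of $(a,b)$ at $s$} is a pair of symmetric matrices given by Theorem \ref{thm:HV}.

Constants, including those in $O(\cdot)$, may depend on the problem, the initial iterate and the parameters of the algorithm, but not on the iteration counter.

\section{A Hyperbolic Program and its Homogeneous Feasibility Model}\label{sec:model}

Let $P$ be a hyperbolic polynomial of degree $n\ge1$ on a Euclidean space $V$, with cone $\mathcal K$. For $C,A_1,\dots,A_m\in V$ and $b\in\R^m$, consider the primal-dual pair
\begin{align}
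&\min\ \{\ip CX\ ;\ \ip{A_i}{X}=b_i,\ i=1,\dots,m,\ X\in\mathcal K^*\},\label{primal}\\
&\max\ \{b^Ty\ ;\ \textstyle\sum_{i=1}^my_iA_i+Y=C,\ Y\in\mathcal K\}.\label{dual}
\end{align}
An SDP is the case where $P$ is the determinant on symmetric $n\times n$ matrices. The problem in \cite{Sim} has, in addition, $C=0$. Our only standing assumption is the following.

\begin{assumption}\label{ass}
The cone $\mathcal K$ is pointed, and $A_1,\dots,A_m$ are linearly independent.
\end{assumption}

The homogeneous feasibility model \cite{PS} of the pair is
\begin{gather}
\ip{A_i}{X}=b_i\tau\ \ (i=1,\dots,m),\qquad \sum_{i=1}^my_iA_i+Y=\tau C,\qquad \kappa=b^Ty-\ip CX,\label{hom1}\\
X\in\mathcal K^*,\quad Y\in\mathcal K,\quad\tau\ge0,\quad\kappa\ge0.\label{hom2}
\end{gather}
A solution with $\tau>0$ gives the optimal solution $(X,y,Y)/\tau$. A solution with $\kappa>0$ certifies that (\ref{primal}) or (\ref{dual}) is infeasible.

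\begin{definition}
A pair $(X,Y)\in\mathcal K^*\times\mathcal K$ is \emph{strictly complementary} if $X\in\ri(\mathcal K^*\cap Y^\perp)$. A solution of (\ref{hom1}), (\ref{hom2}) is strictly complementary if $(X,Y)$ is, and $\tau+\kappa>0$.
\end{definition}

For SDPs, the first condition is the usual one: $XY=0$ and $X+Y\succ0$.

\section{Homogeneous Feasibility Model as a Hyperbolic Linear Complementarity Problem}\label{sec:lcp}

Put $E=V\times\R$, $x=(X,\tau)$, $s=(Y,\kappa)$ and $z=(x,s)$. The polynomial $p(s)=\kappa P(Y)$ is hyperbolic of degree $\nu=n+1$, with pointed cone $K=\mathcal K\times\R_+$. Let $\M$ be the space of all $z$ that satisfy (\ref{hom1}) for some $y$. The model becomes
\begin{equation}\label{lcp}
z\in\M,\qquad x\in K^*,\qquad s\in K,
\end{equation}
and a solution is strictly complementary exactly when $x\in\ri(K^*\cap s^\perp)$. We call a subspace of $E\times E$ \emph{maximal isotropic} if its dimension is $\dim E$ and $\ip xs=0$ for all its elements.

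\begin{proposition}\label{prop:model}
The space $\M$ is maximal isotropic. If (\ref{primal}), (\ref{dual}) has a strictly complementary optimal solution, then (\ref{lcp}) has a strictly complementary solution, and every such solution has $\tau>0$.
\end{proposition}
\begin{proof}
The first group of equations in (\ref{hom1}) confines $x$ to a space of dimension $\dim E-m$. The other equations determine $s$ from $(x,y)$, and $(x,y)\mapsto z$ is injective. Hence $\dim\M=\dim E$. Substitution gives $\ip XY+\tau\kappa=0$.

A strictly complementary optimal solution, with $\tau=1$ and $\kappa=0$, is a strictly complementary solution $z'$ of (\ref{lcp}). Every solution $z$ satisfies $\ip{x'}{s}+\ip{x}{s'}=0$, which forces $\kappa=0$. If $z$ is strictly complementary, then $\tau>0$.
\end{proof}

From now on the data enter only through $\M$, and we reuse the letter $b$ for elements of $E$. If $H$ is positive definite, then
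\begin{equation}\label{bij}
(a,b)\mapsto a+Hb\ \text{ is a bijection from any maximal isotropic space onto }E.
\end{equation}
Indeed, $a+Hb=0$ implies $\ip{Hb}{b}=-\ip ab=0$.

The next lemma is of a standard kind. It holds for every hyperbolic polynomial with a pointed cone.

\begin{lemma}\label{lem:center}
Let $\LL$ be a translate of a maximal isotropic space. The map $\Psi(z)=x+F'(s)$ on $\{z\in\LL\,;\,s\in\inte K\}$ is injective and has an invertible derivative. If $\LL$ meets $\inte K^*\times\inte K$, then $\Psi$ has a zero.
\end{lemma}
\begin{proof}
The derivative is invertible by (\ref{bij}). If $\Psi(z)=\Psi(z')$, then $\ip{F'(s)-F'(s')}{s-s'}=0$, so $z=z'$ by strict convexity.

Now let $z'\in\LL\cap(\inte K^*\times\inte K)$. The set of $\theta\in[0,1]$ for which $\Psi(z)=\theta\Psi(z')$ is solvable is relatively open and contains $1$. Put $c_\theta=(1-\theta)x'-\theta F'(s')$, which ranges over a compact subset of $\inte K^*$. For a solution $z$, the equation $\ip{x-x'}{s-s'}=0$ reads
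\[
\ip{c_\theta}{s}+\ip{-F'(s)}{s'}=\nu+\ip{c_\theta}{s'}.
\]
Both terms on the left are nonnegative. Hence $s$ is bounded, and $s'\preceq cs$ for a constant $c$ by Lemma \ref{lem:basic}(c). Thus $s$ stays in a compact subset of $\inte K$. The set of $\theta$ is therefore closed, and so it contains $0$.
\end{proof}

Fix $z_0\in\inte K^*\times\inte K$, which will be the initial iterate, and let
\[
\mu_0=\ip{x_0}{s_0}/\nu,\qquad \LL(\mu)=\M+(\mu/\mu_0)z_0.
\]
At a point of $\LL(\mu)$, with a suitable $y$, the residuals in (\ref{hom1}) are $\mu/\mu_0$ times the initial ones. Apply Lemma \ref{lem:center} to $\{(x/\mu,s)\,;\,z\in\LL(\mu)\}$. For each $\mu>0$, it gives a unique point $\bar z(\mu)\in\LL(\mu)$ with $\bar s(\mu)\in\inte K$ and $\bar x(\mu)=-\mu F'(\bar s(\mu))$, and this point depends continuously on $\mu$. These points form the \emph{central path}. Its neighborhoods are
\[
\N(\beta,\mu)=\{z\in\LL(\mu)\ ;\ s\in\inte K,\ \eta(z,\mu)\le\beta\},\qquad \eta(z,\mu)=\|x/\mu+F'(s)\|_s^*.
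\]
When $\beta<1$, their points have $x\in\inte K^*$ by Lemma \ref{lem:basic}(c).

\begin{lemma}\label{lem:path}
\begin{enumerate}[(a)]
\item If $z\in\N(\eta,\mu)$ and $\eta<1$, then $\|\bar s(\mu)-s\|_s\le\bar\eta:=\eta/(1-\eta)$. In particular, $(1-\bar\eta)s\preceq\bar s(\mu)\preceq(1+\bar\eta)s$.
\item As $\mu\to0$, $\bar z(\mu)$ converges to a solution $z^*$ of (\ref{lcp}).
\item If $\ip{\xi}{\bar s(\mu)}=O(\mu)$ for every $\xi\in K^*\cap(s^*)^\perp$, then $z^*$ is strictly complementary.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $e=\bar s(\mu)-s$, with eigenvalues $\lambda_i$ at $s$. Since $\ip{x-\bar x(\mu)}{e}=0$,
\[
\frac{\|e\|_s^2}{1+\|e\|_s}\le\sum_i\frac{\lambda_i^2}{1+\lambda_i}=\ip{F'(s+e)-F'(s)}{e}=-\ip{x/\mu+F'(s)}{e}\le\eta\|e\|_s.
\]

(b) From $\bar z(\mu)-(\mu/\mu_0)z_0\in\M$ we get $\ip{x_0}{\bar s(\mu)}+\ip{\bar x(\mu)}{s_0}=\nu(\mu_0+\mu)$. So the path is bounded on $(0,\mu_0]$. It is semi-algebraic, hence has a limit, and the limit solves (\ref{lcp}).

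(c) Take $\xi\in\ri(K^*\cap(s^*)^\perp)$. By Lemma \ref{lem:basic}(c), $\|\xi\|^*_{\bar s(\mu)}=O(\mu)$, and then $\bar x(\mu)-\epsilon\xi\in K^*$ for a fixed $\epsilon>0$ and all small $\mu$. In the limit, $x^*-\epsilon\xi\in K^*\cap(s^*)^\perp$. Therefore $x^*$ lies in the relative interior of this cone.
\end{proof}

\subsection{Rescaling at a Strictly Complementary Solution}\label{sec:rescale}

In this subsection, $z^\circ=(x^\circ,s^\circ)$ is a strictly complementary solution of (\ref{lcp}). It is used in the analysis only. Let $\G=K^*\cap(s^\circ)^\perp$ and
\[
E_0=\{a\,;\,s^\circ\pm\epsilon a\in K\text{ for some }\epsilon>0\},\qquad E_2=\operatorname{span}\G,\qquad E_1=(E_0+E_2)^\perp.
\]
These subspaces are mutually orthogonal, with $s^\circ\in E_0$ and $x^\circ\in E_2$. Writing $v^{(j)}$ for the component of $v$ in $E_j$, define
\[
D_hv=v^{(0)}+hv^{(1)}+h^2v^{(2)},\qquad S_h(u,v)=(h^2u^{(0)}+hu^{(1)}+u^{(2)},\,D_hv).
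\]
Thus $S_h$ multiplies $Z_j:=E_{2-j}\times E_j$ by $h^j$. Both reflections $D_{-1}$ and $S_{-1}$ are denoted by $J$. Finally, let
\[
u^\circ=x^\circ+x_0^{(0)}/\mu_0,\qquad v^\circ=s^\circ+s_0^{(2)}/\mu_0.
\]

\begin{proposition}\label{prop:poly}
There is an integer $\ell\ge0$ such that $p_h(v):=h^{-2\ell}p(D_hv)$ is a polynomial in $(h,v)$. The polynomial $p_0$ is hyperbolic with respect to $v^\circ$. Its cone $K_0$ is pointed, $JK_0=K_0$, and $u^\circ\in\inte K_0^*$. With $K_h=D_h^{-1}K$ for $h\ne0$, the set $\Omega=\{(h,v)\,;\,v\in\inte K_h\}$ is open.
\end{proposition}
\begin{proof}
\emph{Step 1: the limit polynomial.} Let $U$ be an open neighborhood of $s^\circ$ in $E_0$ on which $\frac12s^\circ\preceq a\preceq2s^\circ$. The number $\ell$ of zero eigenvalues of $a\in U$ at $f\in\inte K$ is independent of $a$, as a representation of $(a,s^\circ)$ at $f$ shows. It is independent of $f$, as a representation of $(s^\circ,f')$ at $f$ shows for any other $f'\in\inte K$.

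Let $a\in U$, $b\in E_1$ and $f\in\inte K$. Represent $(a,b)$ at $f$ by $(\sA,\sB)$, where $\sA=\Diag(\sA_{11},0)$, $\sA_{11}\succ0$, and the zero block has size $\ell$. The cone $K+\R a$ has dual cone $\G$, so its closure contains $\pm b$. Hence $\pm b+\epsilon f\in K+\R a$ for all $\epsilon>0$. This gives $\pm\sB_{22}+\epsilon I\succeq0$, so $\sB_{22}=0$. Consequently,
\begin{equation}\label{det}
p(a+hb+h^2f)=h^{2\ell}\left[p(f)\det\sA_{11}\,\det(I-\sB_{12}^T\sA_{11}^{-1}\sB_{12})+O(h)\right].
\end{equation}
Write $p(D_hv)=h^i(\tilde p(v)+O(h))$ with $\tilde p\not\equiv0$. Since $a+hb+h^2f=D_h(a+b+f^{(2)}+O(h))$, the left side of (\ref{det}) equals $h^i(\tilde p(a+b+f^{(2)})+O(h))$. The points $a+b+f^{(2)}$ fill an open set, so $i\ge2\ell$. The case $b=0$ gives $i\le2\ell$. Thus $p_h$ is a polynomial in $(h,v)$, and
\begin{equation}\label{p0}
p_0(a+b+f^{(2)})=p(f)\det\sA_{11}\,\det(I-\sB_{12}^T\sA_{11}^{-1}\sB_{12}).
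\end{equation}
In particular, $p_0(v^\circ)>0$. The definition of $p_h$ also gives the polynomial identity
\begin{equation}\label{scal}
p_h(D_\theta v)=\theta^{2\ell}p_{h\theta}(v).
\end{equation}

\emph{Step 2: hyperbolicity.} For $h\ne0$, $p_h$ is hyperbolic with respect to $v^h=D_h^{-1}(s^\circ+h^2s_0/\mu_0)$, with cone $K_h$. As $h\to0$, $v^h\to v^\circ$. Since $p_0(v^\circ)>0$, the roots of $\lambda\mapsto p_h(\lambda v^h-v)$ are continuous in $(h,v)$, also at $h=0$. So $p_0$ is hyperbolic with respect to $v^\circ$, and $\Omega$ is open. From $p_0(Jv)=p_0(v)$ and $Jv^\circ=v^\circ$ we get $JK_0=K_0$.

\emph{Step 3: pointedness.} If $v\in\inte K_0$, then $D_hv\in K$ for small $h\neq0$. Hence $v^{(0)}\in K$, and $\ip\xi v\ge0$ for all $\xi\in\G$. By continuity, both statements hold for all $v\in K_0$. For such $v$,
\[
\ip{u^\circ}{v}=\ip{x^\circ}{v^{(2)}}+\ip{x_0}{v^{(0)}}/\mu_0\ge0.
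\]
Suppose that equality holds. Then $v^{(0)}=0$ because $x_0\in\inte K^*$, and $v^{(2)}=0$ because $x^\circ\in\ri\G$. So $v\in E_1$ and $-v=Jv\in K_0$. All eigenvalues of $v$ for $p_0$ therefore vanish, and $p_0(v^\circ+\lambda v)$ is constant in $\lambda$.

Represent $(s^\circ,v)$ at $s_0/\mu_0$ by $(\sA,\sB)$ as in Step 1. By (\ref{p0}), $\det(I-\lambda^2\sB_{12}^T\sA_{11}^{-1}\sB_{12})$ is constant, so $\sB_{12}=0$. Then $\sA\pm\epsilon\sB\succeq0$ for small $\epsilon$. This means $v\in E_0$, and hence $v=0$. Thus $u^\circ$ is positive on $K_0\setminus\{0\}$, which proves that $K_0$ is pointed and $u^\circ\in\inte K_0^*$.
\end{proof}

Let $F_h=-\ln p_h$. For $h\ne0$, the substitution $z=S_hw$, $w=(u,v)$, $\mu=h^2$ gives
\begin{equation}\label{subst}
\ip xs=\mu\ip uv,\qquad u+F_h'(v)=D_h\,(x/\mu+F'(s)).
\end{equation}
It replaces $\M$ and $\LL(\mu)$ by
\[
\M_h=S_h^{-1}\M,\qquad\LL_h=\M_h+\zeta_h,\qquad\text{where }\zeta_h=h^2S_h^{-1}z_0/\mu_0.
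\]
These objects extend to $h=0$. The vector $\zeta_h$ is a polynomial in $h$, with $\zeta_0\in Z_2$. For $\M_h$, choose a basis of $\M$ adapted to the flag
\[
\M\cap Z_0\subseteq\M\cap(Z_0+Z_1)\subseteq\M.
\]
If the last nonzero component of a basis vector $z$ lies in $Z_j$, then $h^jS_h^{-1}z$ is a polynomial in $h$ whose value at $0$ is that component. These values are linearly independent, and we let $\M_0$ be their span. In this way $\M_h$ has a polynomial basis for all $h$. By (\ref{subst}) and continuity, it is maximal isotropic for all $h$. Moreover, with $\LL_0=\M_0+\zeta_0$,
\begin{equation}\label{graded}
\M_0=\textstyle\bigoplus_{j=0}^2(\M_0\cap Z_j),\qquad\LL_{-h}=J\LL_h\quad\text{for all }h.
\end{equation}

\begin{proposition}\label{prop:W}
For $(h,r)$ near $(0,0)\in\R\times E$, there is a unique $W(h,r)=(u,v)\in\LL_h$ with $v\in\inte K_h$ and $u+F_h'(v)=r$. The map $W$ is analytic, and
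\begin{equation}\label{sym}
W(-h,Jr)=JW(h,r).
\end{equation}
If $\eta$ and $\mu=h^2>0$ are small and $z\in\N(\eta,\mu)$, then $z=S_hW(h,r)$, where $r=D_h(x/\mu+F'(s))$ satisfies $\|r\|=O(\eta)$.
\end{proposition}
\begin{proof}
Since $z^\circ\in\M\cap Z_0\subseteq\M_0$, we have $(u^\circ,v^\circ)=z^\circ+\zeta_0\in\LL_0$. By Proposition \ref{prop:poly}, Lemma \ref{lem:center} applies to $F_0$ and $\LL_0$. It gives $W(0,0)$, and the analytic implicit function theorem gives $W$. Uniqueness follows from the same lemma. Uniqueness, (\ref{graded}) and $F_{-h}(Jv)=F_h(v)$ imply (\ref{sym}).

For the last claim, let $(u,v)=S_h^{-1}z$ and $(\bar u,\bar v)=W(h,0)=S_h^{-1}\bar z(\mu)$. In the local norms of $F_h$, (\ref{subst}) gives $\|r\|_v^*\le\eta$. Lemmas \ref{lem:path}(a) and \ref{lem:basic}(b) then give $\|r\|^*_{\bar v}\le2\eta$. Since $F_h''(\bar v)$ stays bounded as $h\to0$, we get $\|r\|=O(\eta)$. By uniqueness, $(u,v)=W(h,r)$.
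\end{proof}

The analyticity in the next corollary is known for SDPs \cite{Halicka}, and for homogeneous cones with their optimal barriers \cite{Chua}.

\begin{corollary}\label{cor:analytic}
The central path extends analytically to $\mu=0$ if and only if (\ref{lcp}) has a strictly complementary solution. In that case $z^*$ is strictly complementary, and $\|z-z^*\|=O(\eta+\mu)$ for $z\in\N(\eta,\mu)$ with $\eta,\mu$ small.
\end{corollary}
\begin{proof}
Given a strictly complementary solution, $\bar z(h^2)=S_hW(h,0)$ is analytic in $h$ and even by (\ref{sym}). Hence it is analytic in $h^2$. Conversely, analyticity implies that $z^*$ is strictly complementary, by Lemma \ref{lem:path}(c). Finally, $z-\bar z(\mu)=S_h(W(h,r)-W(h,0))=O(\eta)$.
\end{proof}

\section{An Infeasible Interior Point Algorithm on the Homogeneous Feasibility Model}\label{sec:alg}

Let $z\in\LL(\mu)$ with $s\in\inte K$ and $\eta=\eta(z,\mu)<1$. Define the self-adjoint operator
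\[
H=-\tfrac12F'''(s)\big[F''(s)^{-1}x\big].
\]
Throughout this section we write $x=\mu F''(s)(s+g)$, so that $\|g\|_s=\eta$. By Lemma \ref{lem:basic}(a),
\begin{equation}\label{H}
Hd=\mu F''(s)(d+g\circ d),\qquad Hs=x,\qquad(1-\eta)\mu F''(s)\preceq H\preceq(1+\eta)\mu F''(s).
\end{equation}
The search direction $\Delta z=(\Delta x,\Delta s)$ is the solution of
\begin{equation}\label{newton}
\Delta x+H\Delta s=-\sigma\mu F'(s)-x,\qquad\Delta z+(1-\sigma)z\in\M.
\end{equation}
It exists and is unique by (\ref{bij}). No barrier for $K^*$ is needed.

\begin{remark}
For an SDP, we have
\begin{gather*}
H\Delta s=\big(\tfrac12(X\Delta YY^{-1}+Y^{-1}\Delta YX),\ \tau\Delta\kappa/\kappa\big),\\
\mu^2\eta^2=\|Y^{1/2}XY^{1/2}-\mu I\|_F^2+(\tau\kappa-\mu)^2.
\end{gather*}
So (\ref{newton}) is the dual HKM system, and $\eta$ is the proximity measure used in \cite{Sim}.
\end{remark}

For the direction with $\sigma=0$, let $\lambda_1,\dots,\lambda_\nu$ be the eigenvalues of $\Delta s$ at $s$, and put
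\[
\delta=\delta(z)=\Big(\sum_i\lambda_i^2(1+\lambda_i)^2\Big)^{1/2}.
\]
This number can be computed without finding eigenvalues, from the second, third and fourth derivatives of $\alpha\mapsto F(s+\alpha\Delta s)$ at $0$. We also fix the constants
\begin{equation}\label{rho}
\gamma=\frac{1+\sqrt{17}}4\approx1.281,\qquad\rho=\frac{7-\sqrt{17}}2=1+\frac1{\gamma+1}=\frac{2\gamma}{\gamma+1/2}.
\end{equation}
As we are interested in limits, the algorithm is stated without a tolerance test.

\begin{algorithm}\label{alg}
Let $0<\beta\le1/10$. Choose any $z_0\in\inte K^*\times\inte K$ with $\eta(z_0,\mu_0)\le\beta^2$, for example $x_0=-F'(s_0)$ with $s_0\in\inte K$ arbitrary. For $k=0,1,\dots$, do the following.
\begin{description}
\item[(a1)] Set $z=z_k$, $\mu=\mu_k$ and $\eta=\eta(z,\mu)$.
\item[(a2) Predictor step.] Solve (\ref{newton}) with $\sigma=0$. Let $\alpha_1$ be the largest $\alpha\in[0,1]$ such that
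\begin{equation}\label{alpha1}
3\eta\le\beta(1-\alpha)^{\gamma+1/2},\qquad2\alpha^2\delta\le\beta(1-\alpha)^{\gamma+1}.
\end{equation}
Let $\alpha_2$ be the supremum of all $\tilde\alpha\in[0,1)$ such that
\begin{equation}\label{alpha2}
z+\alpha\Delta z\in\N\big(\beta(1-\alpha)^\gamma,(1-\alpha)\mu\big)\quad\text{for all }\alpha\in[0,\tilde\alpha].
\end{equation}
Choose any $\bar\alpha\in[\alpha_1,\alpha_2]$ and set $z'=z+\bar\alpha\Delta z$. If $\bar\alpha=1$, stop and return $z'$.
\item[(a3) Corrector step.] Set $\mu_{k+1}=(1-\bar\alpha)\mu$. Solve (\ref{newton}) at $(z',\mu_{k+1})$ with $\sigma=1$ to obtain $\Delta z'$, and set $z_{k+1}=z'+\Delta z'$.
\end{description}
\end{algorithm}

The choice $\bar\alpha=\alpha_1$ requires only the solution of scalar equations. The longest step allowed in \cite{PS,Sim} corresponds to (\ref{alpha2}) with $\gamma$ replaced by $0$. We write $\eta_k=\eta(z_k,\mu_k)$, $\delta_k=\delta(z_k)$ and $t_k=\mu_{k+1}/\mu_k$.

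\begin{lemma}\label{lem:pred}
Let $\Delta z$ be the predictor direction at $(z,\mu)$, let $\alpha\in[0,1)$ and $t=1-\alpha$. If $\alpha^2\delta\le t/20$, then $s+\alpha\Delta s\in\inte K$ and
\[
\eta(z+\alpha\Delta z,t\mu)\le\frac{3\eta}{2\sqrt t}+\frac{\alpha^2\delta}{t}.
\]
\end{lemma}
\begin{proof}
Put $d=\Delta s$, $s'=s+\alpha d$ and $f=ts-\alpha d$. The eigenvalues of $f$ and $s'$ at $s$ are $\phi_i=t-\alpha\lambda_i$ and $\psi_i=1+\alpha\lambda_i$. They satisfy
\[
\phi_i+\psi_i=1+t,\qquad\phi_i\psi_i=t-\alpha^2\lambda_i(1+\lambda_i)\in[0.95\,t,\,1.05\,t].
\]
So they are positive, and $f,s'\in\inte K$. Each $\lambda_i$ is within $\sqrt\delta$ of $[-1,0]$, which gives $\phi_i,\psi_i\le1+\alpha\sqrt\delta\le5/4$.

Let $b\in E$, and represent $(d,b)$ at $s$ by $(\Diag(\lambda),\sB)$. Then $\|b\|_{s'}^2=\sum_{i,j}\sB_{ij}^2/(\psi_i\psi_j)$. The operator $b\mapsto f\circ b$ has its spectrum in $[0,5/4]$ by Lemma \ref{lem:basic}(a). Therefore
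\[
\|f\circ b\|_s^2\le\tfrac54\ip{f\circ b}{b}_s=\tfrac54\sum_{i,j}(\phi_i\psi_i)\,\psi_j\,\frac{\sB_{ij}^2}{\psi_i\psi_j}\le\tfrac94\,t\,\|b\|_{s'}^2.
\]
By (\ref{H}) and (\ref{newton}), $x':=x+\alpha\Delta x=Hf$. Hence
\[
\ip{x'/\mu+tF'(s')}{b}=\ip{g}{f\circ b}_s+\sum_i(\phi_i\psi_i-t)\frac{\sB_{ii}}{\psi_i}\le\big(\tfrac32\eta\sqrt t+\alpha^2\delta\big)\|b\|_{s'}.
\]
Dividing by $t$ completes the proof.
\end{proof}

\begin{lemma}\label{lem:corr}
Let $z\in\N(1/10,\mu)$ and $\eta=\eta(z,\mu)$. The point $z^+=z+\Delta z$ obtained with $\sigma=1$ lies in $\N(\eta^2,\mu)$, and $\ip{x^+}{s^+}=\nu\mu$.
\end{lemma}
\begin{proof}
Write $\Delta x=\mu F''(s)a$ and $d=\Delta s$. Then
\[
a+d+g\circ d=-g,\qquad\ip ad_s=0.
\]
Taking the inner product with $d$ gives $\|d\|_s\le\bar\eta=\eta/(1-\eta)\le1/9$. It follows that $\|a\|_s^2+\|d\|_s^2\le\eta^2(1+\bar\eta)^2=\bar\eta^2$, and so
\[
\|(g+d)\circ d\|_s\le(\|a\|_s+\eta\|d\|_s)\|d\|_s\le\tfrac35\bar\eta^2.
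\]
We have $s^+\in\inte K$, $s^+\preceq\frac{10}9s$ and $x^+=\mu F''(s)(s-d-g\circ d)$. For $b\in E$, represent $(d,b)$ at $s$ by $(\Diag(\lambda),\sB)$. Using Lemma \ref{lem:basic}(b), we get
\[
\ip{x^+/\mu+F'(s^+)}{b}=-\ip{(g+d)\circ d}{b}_s+\sum_i\frac{\lambda_i^3\,\sB_{ii}}{1+\lambda_i}\le\big(\tfrac23\bar\eta^2+\bar\eta^3\big)\|b\|_{s^+}.
\]
The factor on the right is at most $\frac79\cdot\frac{100}{81}\eta^2\le\eta^2$. Finally,
\[
\ip{x^+}{s^+}/\mu=\ip{s-d-g\circ d}{s}_s+\ip{s+g+a}{d}_s=\nu.\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:global}
Algorithm \ref{alg} is well defined. Until it stops, $z_k\in\N(\beta^2,\mu_k)$, $\ip{x_k}{s_k}=\nu\mu_k$, and
\begin{equation}\label{global}
\eta_{k+1}\le\beta^2t_k^{2\gamma},\qquad t_k\le1-\sqrt{\beta/(6\nu)}.
\end{equation}
Hence $\lceil\sqrt{6(n+1)/\beta}\,\ln(1/\epsilon)\rceil$ iterations reduce the gap and the residuals by the factor $\epsilon$.
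\end{proposition}
\begin{proof}
Suppose that $z\in\N(\beta^2,\mu)$. Since $z+\Delta z\in\M$, we have $z+\alpha\Delta z\in\LL((1-\alpha)\mu)$. The inequalities (\ref{alpha1}) hold on $[0,\alpha_1]$, so Lemma \ref{lem:pred} gives $\alpha_1\le\alpha_2$. If $\alpha_2<1$, the inclusion (\ref{alpha2}) also holds at $\alpha_2$ by continuity, because Lemma \ref{lem:path}(a) gives $s+\alpha\Delta s\succeq\frac12\bar s((1-\alpha)\mu)$ for $\alpha<\alpha_2$. Lemma \ref{lem:corr} now gives all claims except the bound on $t_k$.

For $d=\Delta s$, we have $x+\Delta x=-Hd$. Isotropy of $\M$ then gives
\begin{equation}\label{orth}
\ip{Hd}{s+d}=0.
\end{equation}
So $\ip{Hd}{d}\le\ip{Hs}{s}$, and $\|d\|_s^2\le\frac{101}{99}\nu$ by (\ref{H}). As $\nu\ge2$, we get $\delta\le\|d\|_s+\|d\|_s^2\le2\nu$. The number $\alpha=\sqrt{\beta/(6\nu)}$ is less than $1/10$, so $(1-\alpha)^{\gamma+1}>2/3$. It therefore satisfies (\ref{alpha1}).
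\end{proof}

\subsection{Superlinear Convergence}

We need two bounds on $\delta$. The first determines the order, but its constant depends on the problem and it holds only very near the path. The second has an absolute constant, and it shows that the iterates reach the region where the first applies.

\begin{lemma}\label{lem:quad}
Suppose that (\ref{lcp}) has a strictly complementary solution. Then $\delta(z)=O(\eta^2+\mu)$ for $z\in\N(\eta,\mu)$ with $\eta,\mu$ sufficiently small.
\end{lemma}
\begin{proof}
We use the rescaling of Section \ref{sec:rescale}. Let $w^*=(u^*,v^*)=W(0,0)$, so that $Jw^*=w^*$. By the chain rule, the substitution $z=S_hw$, $\Delta z=S_h\Delta w$ turns the predictor system into
\begin{equation}\label{scaledsys}
\Delta u+H_h\Delta v=-u,\qquad w+\Delta w\in\M_h,\qquad H_h=-\tfrac12F_h'''(v)[F_h''(v)^{-1}u].
\end{equation}
At $(h,w)=(0,w^*)$ we have $H_0=F_0''(v^*)\succ0$. So the solution of (\ref{scaledsys}) is unique and analytic in $(h,w)$ near this point.

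\emph{Step 1: if $h=0$, and $w\in\LL_0$ is near $w^*$ with $Jw=w$, then $\Delta v=-v^{(2)}$.} By (\ref{scal}), the restriction of $p_0$ to $E_0+E_2$ is homogeneous of degree $\ell$ in $v^{(2)}$, and hence of degree $\nu-\ell$ in $v^{(0)}$. So for every $v\in(E_0+E_2)\cap\inte K_0$, the eigenvalues of $v^{(0)}$ at $v$ belong to $\{0,1\}$, and $\ip{F_0'(v)}{v^{(0)}}=\ell-\nu$. Differentiate this identity along $a,b\in E_0+E_2$. In terms of the inner product and the product $\circ$ of $F_0$, we obtain
\begin{equation}\label{peirce}
2\ip{v^{(0)}\circ a}{b}_v=\ip{a^{(0)}}{b}_v+\ip{a}{b^{(0)}}_v.
\end{equation}
For $a=b$, the left side is nonnegative by Lemma \ref{lem:basic}(a). Thus $\ip{a^{(0)}}{a^{(0)}+a^{(2)}}_v\ge0$ for every choice of $a^{(2)}$. This forces $E_0$ and $E_2$ to be orthogonal for $\ip\cdot\cdot_v$, so the right side of (\ref{peirce}) equals $2\ip{a}{b^{(0)}}_v$.

Since $F_0$, $u$ and $v$ are invariant under $J$, both $a=F_0''(v)^{-1}u$ and $H_0v^{(0)}$ lie in $E_0+E_2$. For this $a$, (\ref{peirce}) says that $\ip{H_0v^{(0)}}{b}=\ip{u}{b^{(0)}}$. Hence $H_0v^{(0)}=u^{(0)}$, and $H_0v=u$ gives $H_0v^{(2)}=u^{(2)}$. By (\ref{graded}) and $\zeta_0\in Z_2$, the component $(u^{(2)},v^{(0)})$ of $w$ lies in $\M_0$. So $\Delta w=-(u^{(0)},v^{(2)})$ solves (\ref{scaledsys}).

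\emph{Step 2: expansion of the direction.} Let $\Pi_h$ be the orthogonal projection onto $\LL_h$. Let $\Gamma(h,w)$ be the value of $\Delta v+v^{(2)}$ at $(h,\Pi_hw)$. This function is analytic near $(0,w^*)$, and $\Gamma(-h,Jw)=J\Gamma(h,w)$. Regard it as a function of $h$ and the $Z_1$-component of $w$, with the other components as parameters. By Step 1 it vanishes at the origin. By the symmetry, $\Gamma^{(0)}$ and $\Gamma^{(2)}$ are even, so they vanish there to second order.

Now let $z\in\N(\eta,\mu)$, $h=\sqrt\mu$, $w=S_h^{-1}z$ and $\epsilon=h+\eta$. Proposition \ref{prop:W} gives $w=w^*+O(\epsilon)$. Consequently,
\begin{equation}\label{expand}
\Delta v^{(0)}=O(\epsilon^2),\qquad v^{(1)},\,\Delta v^{(1)}=O(\epsilon),\qquad\Delta v^{(2)}=-v^{(2)}+O(\epsilon^2).
\end{equation}

\emph{Step 3: the eigenvalues.} Let $N\ge1$ and $\theta=N\epsilon\le1$. By (\ref{expand}), both vectors
\[
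D_\theta^{-1}\big((1+\theta^2)v+\Delta v\big)\qquad\text{and}\qquad\theta^{-2}D_\theta\big(\theta^2v-\Delta v\big)
\]
equal $v^*+O(1/N+N\epsilon)$, with constants independent of $N$. Also $h\theta\le\epsilon$ and $h/\theta\le1/N$. The set $\Omega$ is open and contains $(0,v^*)$. So we can fix $N$ such that, for all small $\epsilon$, the first vector lies in $K_{h\theta}$ and the second in $K_{h/\theta}$. With $d=\Delta s$, this says that $-(1+\theta^2)s\preceq d\preceq\theta^2s$. Hence $\lambda_i(1+\lambda_i)\le2\theta^2$ for all $i$.

Represent $(d,g)$ at $s$ by $(\sD,\mathsf G)$. Equation (\ref{orth}) becomes
\[
\sum_i\lambda_i(1+\lambda_i)=-\Tr\big(\mathsf G(\sD+\sD^2)\big)\ge-\eta\delta.
\]
Therefore $\delta\le\sum_i|\lambda_i(1+\lambda_i)|\le4\nu\theta^2+\eta\delta$, and so $\delta=O(\epsilon^2)$.
\end{proof}

\begin{lemma}\label{lem:lin}
Suppose that (\ref{lcp}) has a strictly complementary solution. Then $\delta(z)\le4\eta(z,\mu)+o(1)$ as $\mu\to0$, uniformly over $z\in\N(1/100,\mu)$.
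\end{lemma}
\begin{proof}
Let $\hat z$ and $\tilde z$ be the results of full predictor steps from $z$ and from $\bar z=\bar z(\mu)$, respectively. Both lie in $\M$, and
\[
\hat x=H(s-\hat s),\qquad\tilde x=\mu F''(\bar s)(\bar s-\tilde s).
\]
Lemma \ref{lem:quad} gives $\delta(\bar z)=O(\mu)$. So the eigenvalues of $\tilde s$ at $\bar s$ are within $o(1)$ of $\{0,1\}$.

Put $\eta=\eta(z,\mu)$, $e=\bar s-s$ and $s_\theta=s+\theta e$ for $\theta\in[0,1]$. By Lemma \ref{lem:path}(a), $\|e\|_s\le\frac{100}{99}\eta\le\frac1{99}$. Hence $s_\theta\preceq\frac{99}{98}s_{\theta'}$ for all $\theta,\theta'\in[0,1]$. For small $\mu$, the eigenvalues of $\tilde s$ at each $s_\theta$ thus lie in $[-0.02,1.02]$.

The function $\chi(\theta)=F''(s_\theta)(s_\theta-\tilde s)$ has derivative $F''(s_\theta)\big(e\circ(2\tilde s-s_\theta)\big)$, where the product is taken at $s_\theta$. Lemma \ref{lem:basic}(a),(b) gives
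\[
\|\chi(0)-\chi(1)\|_s^*\le1.04\,(99/98)^2\,\|e\|_s\le1.08\,\eta.
\]
Next, by (\ref{H}),
\[
(\hat x-\tilde x)+H(\hat s-\tilde s)=H(s-\tilde s)-\tilde x=\mu\big[\chi(0)-\chi(1)+F''(s)\big(g\circ(s-\tilde s)\big)\big].
\]
The bracket has dual norm at most $(1.08+1.02)\eta$. Take the inner product with $\hat s-\tilde s$, which is orthogonal to $\hat x-\tilde x$. This gives $\|\hat s-\tilde s\|_s\le2.1\eta/(1-\eta)\le2.15\,\eta$.

Represent $(e,\tilde s)$ at $s$ by $(\sA,\sB)$. Then $\sB=(I+\sA)^{1/2}\mathsf P(I+\sA)^{1/2}+o(1)$ for some orthogonal projector $\mathsf P$. The main term has the same spectrum as $\mathsf P+\mathsf P\sA\mathsf P$. By the Hoffman-Wielandt inequality, the vector of eigenvalues of $\tilde s$ at $s$ is within Euclidean distance $\|e\|_s+o(1)$ of $\{0,1\}^\nu$. Apply that inequality again, to a representation of $(\hat s,\tilde s)$ at $s$. It shows that the vector $(1+\lambda_i)_i$ of eigenvalues of $\hat s$ has distance $\omega\le3.2\,\eta+o(1)$ from $\{0,1\}^\nu$. Hence $\delta\le\omega(1+\omega)\le4\eta+o(1)$.
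\end{proof}

We can now prove the main result. Recall that $z^*$ is the limit of the central path.

\begin{theorem}\label{thm:main}
Let Assumption \ref{ass} hold. Run Algorithm \ref{alg} with any admissible initial iterate and any step lengths $\bar\alpha\in[\alpha_1,\alpha_2]$.
\begin{enumerate}[(a)]
\item Suppose that the homogeneous model has a strictly complementary solution. Then $z^*$ is such a solution. Either the algorithm stops and returns $z^*$, or
\[
\mu_{k+1}=O(\mu_k^\rho),\qquad\|z_k-z^*\|=O(\mu_k^{3/4}),\qquad\text{where }\rho=\frac{7-\sqrt{17}}2.
\]
This applies whenever (\ref{primal}), (\ref{dual}) has a strictly complementary optimal solution. In that case $\tau^*>0$, and $(X^*,Y^*)/\tau^*$ is optimal.
\item Suppose that the model has no strictly complementary solution. Then the algorithm never stops, and $\inf_k\mu_{k+1}/\mu_k>0$.
\end{enumerate}
\end{theorem}
\begin{proof}
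(a) The statements about $z^*$ and $\tau^*$ follow from Corollary \ref{cor:analytic} and Proposition \ref{prop:model}. If $\bar\alpha=1$ at some iteration, let $\alpha\to1$ in (\ref{alpha2}). Corollary \ref{cor:analytic} shows that the returned point is $z^*$.

Assume now that the algorithm does not stop. Then $\mu_k\to0$. From (\ref{alpha1}),
\begin{equation}\label{tk}
t_k\le\max\big\{(3\eta_k/\beta)^{1/(\gamma+1/2)},\ (2\delta_k/\beta)^{1/(\gamma+1)}\big\}.
\end{equation}
By (\ref{global}) and (\ref{rho}), the first term is at most $(3\beta)^{1/(\gamma+1/2)}t_{k-1}^\rho\le0.6\,t_{k-1}^\rho$. By Lemma \ref{lem:lin} and (\ref{global}), $2\delta_k/\beta\le0.8\,t_{k-1}^{2\gamma}+o(1)$. So $\bar t=\limsup_kt_k\in[0,1]$ satisfies
\[
\bar t\le\max\big\{0.6\,\bar t^{\,\rho},\ (0.8\,\bar t^{\,2\gamma})^{1/(\gamma+1)}\big\}.
\]
Since $\rho>1$ and $\gamma>1$, this forces $\bar t=0$. Thus $t_k\to0$ and $\eta_k\to0$.

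Lemma \ref{lem:quad} now applies. As $4\gamma/(\gamma+1)>2$, it bounds the second term in (\ref{tk}) by $O(t_{k-1}^2+\mu_k^{\rho-1})$. Since $\rho<2$, there is a constant $c$ such that, for large $k$,
\[
t_k\le0.6\,t_{k-1}^\rho+c\,\mu_k^{\rho-1}.
\]
Dividing by $\mu_k^{\rho-1}=t_{k-1}^{\rho-1}\mu_{k-1}^{\rho-1}$ gives
\[
\frac{t_k}{\mu_k^{\rho-1}}\le0.6\,\frac{t_{k-1}}{\mu_{k-1}^{\rho-1}}+c.
\]
Hence $t_k=O(\mu_k^{\rho-1})$, that is, $\mu_{k+1}=O(\mu_k^\rho)$. It also follows that $t_k^\rho=O(\mu_{k+1}^{\rho-1})$. Then (\ref{global}) and (\ref{rho}) give
\begin{equation}\label{etak}
\eta_{k+1}=O\big(\mu_{k+1}^{(\gamma+1/2)/(\gamma+1)}\big)=O(\mu_{k+1}^{3/4}),
\end{equation}
and Corollary \ref{cor:analytic} yields the bound on $\|z_k-z^*\|$.

(b) By Lemma \ref{lem:path}(c), there is $\xi\in K^*\cap(s^*)^\perp$ such that $\ip{\xi}{\bar s(\mu)}$ is not $O(\mu)$. This function of $\mu$ is positive, continuous and semi-algebraic, and it tends to $0$. So, for some $a\in(0,1)$, it lies between two positive multiples of $\mu^a$ on $(0,\mu_0]$.

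At iteration $k$, consider the affine function $\varphi(t)=\ip{\xi}{s_k+(1-t)\Delta s}$. By (\ref{alpha2}) and Lemma \ref{lem:path}(a), there are constants $c_1,c_2>0$, independent of $k$, such that
\[
c_1(t\mu_k)^a\le\varphi(t)\le c_2(t\mu_k)^a\qquad\text{for }0<t\le1,\ \ t\ge1-\bar\alpha.
\]
For such $t$, the number $\sqrt t$ is a convex combination of $t$ and $1$ with weight at most $\sqrt t$ on $1$. Hence $\varphi(\sqrt t)\le\varphi(t)+\sqrt t\,\varphi(1)$, which implies
\[
c_1\le c_2\big(t^{a/2}+t^{(1-a)/2}\big).
\]
This fails for all $t$ below a positive threshold that does not depend on $k$. So $1-\bar\alpha$ is bounded away from zero.
\end{proof}

\begin{remark}
The proof of part (b) uses only that each predictor segment stays in a neighborhood of fixed width less than $1/2$. So strict complementarity is also necessary for superlinear convergence of the algorithm in \cite{Sim}, whichever of its step lengths are chosen.
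\end{remark}

\begin{remark}
The theorem in \cite{Sim} is stated for all step lengths in the interval of \cite{PS}. We neither use nor recover that assertion, and we could not confirm one step of its proof. The hypothesis imported there from \cite{Sim11}, as restated in the appendix of \cite{Sim}, asks that $\hat Y_0$ be orthogonal to those matrices in the row space of $\hat{\mathcal B}$ that are supported on the range of $\hat X^*$. However, $\hat X^*$ is itself such a matrix, and $\Tr(\hat X^*\hat Y_0)>0$.
\end{remark}

\subsection{Convergence of Any Prescribed Order}

Stoer, Wechs and Mizuno \cite{SWM} obtained high orders for linear complementarity problems from Taylor expansions of analytic paths. Proposition \ref{prop:W} makes their idea available for hyperbolic programs.

Given $z\in\N(\beta^2,\mu)$, define a curve $z(t)$ through $z(1)=z$ by
\begin{equation}\label{curve}
z(t)\in\LL(t\mu),\qquad\frac{x(t)}{t\mu}+F'(s(t))=t\Big(\frac x\mu+F'(s)\Big).
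\end{equation}
By (\ref{bij}), the curve is well defined and analytic near $t=1$. Let $T_j$ be its Taylor polynomial of degree $j\ge1$ at $t=1$. Since $z(t)-tz\in\M$, we have $T_j(t)\in\LL(t\mu)$. The coefficients of $T_j$ solve $j$ successive linear systems with the same operator $\Delta x+\mu F''(s)\Delta s$, so one factorization suffices. The right-hand sides come from power series arithmetic with the rational map $F'$.

\begin{algorithm}\label{alg2}
Fix a real number $q>1$ and an integer $j>6q-4$. Choose $\beta$ and $z_0$ as in Algorithm \ref{alg}. For $k=0,1,\dots$, set $t=\mu_k^{q-1}$ and form $T_j$ at $(z_k,\mu_k)$. If
\begin{equation}\label{accept}
t\le\tfrac12\qquad\text{and}\qquad T_j(t)\in\N\big(\min\{\beta^2,\sqrt{t\mu_k}\},\,t\mu_k\big),
\end{equation}
set $z_{k+1}=T_j(t)$ and $\mu_{k+1}=t\mu_k$. Otherwise, perform steps (a1)--(a3) of Algorithm \ref{alg}.
\end{algorithm}

Here again $z_k\in\N(\beta^2,\mu_k)$. So the residuals are proportional to $\mu_k$, and the gap satisfies $|\ip{x_k}{s_k}-\nu\mu_k|\le\beta^2\sqrt\nu\,\mu_k$.

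\begin{theorem}\label{thm:high}
Algorithm \ref{alg2} satisfies $\mu_{k+1}\le(1-\sqrt{\beta/(6\nu)})\mu_k$. Suppose that the homogeneous model has a strictly complementary solution. Then either the algorithm stops and returns $z^*$, or (\ref{accept}) holds for all large $k$. In the latter case, each iteration eventually uses one factorization, and
\[
\mu_{k+1}=\mu_k^q,\qquad\|z_k-z^*\|=O(\mu_k^{1/2}).
\]
\end{theorem}
\begin{proof}
The first claim follows from (\ref{global}) and (\ref{accept}). Finite termination is treated as in Theorem \ref{thm:main}. We show that (\ref{accept}) holds whenever $\mu=\mu_k$ is small enough and $\eta_k\le h:=\sqrt\mu$.

By Proposition \ref{prop:W}, $z_k=S_hW(h,r)$ with $\|r\|=O(h)$. By (\ref{subst}), the curve (\ref{curve}) is given by
\[
S_h^{-1}z(\theta^2)=\Phi(\theta):=S_\theta W(\theta h,\theta^2D_\theta r).
\]
The map $W$ has a bounded holomorphic extension to a complex neighborhood of the origin, and (\ref{sym}) remains valid there. Put $R=c_0h^{-1/4}$, where $c_0>0$ is a sufficiently small constant, and let $\mu$ be so small that $R\ge2$. For $|\theta|\le R$, we have $|\theta h|\le c_0h^{3/4}$ and $\|\theta^2D_\theta r\|\le R^4\|r\|=O(c_0^4)$. So $\Phi$ is holomorphic and $O(R^2)$ on this disc.

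By (\ref{sym}), $\Phi$ is even. It is therefore a holomorphic function of $t=\theta^2$ on $|t|<R^2$. Cauchy's estimates give
\[
\|S_h^{-1}(T_j(t)-z(t))\|=O(R^{-2j})=O(\mu^{j/4}),\qquad0<t\le1.
\]
For $t=\theta^2=\mu^{q-1}$, it follows that
\[
S_{\theta h}^{-1}T_j(t)=W(\theta h,\theta^2D_\theta r)+O(\mu^{j/4}/t).
\]
This point tends to $w^*=W(0,0)$ as $\mu\to0$. Near $(h,w)=(0,w^*)$, we have $v\in\inte K_h$, the map $w\mapsto u+F_h'(v)$ is uniformly Lipschitz, and the local norms are uniformly equivalent to the Euclidean norm. Hence the $s$-part of $T_j(t)$ lies in $\inte K$, and
\[
\eta(T_j(t),t\mu)=O(th+\mu^{j/4}/t)=O(\mu^{q-1/2}+\mu^{j/4-q+1})=o(\mu^{q/2}),
\]
because $q>1$ and $j>6q-4$. This proves (\ref{accept}).

An iteration that satisfies (\ref{accept}) produces $\eta_{k+1}\le\sqrt{\mu_{k+1}}$. So if (\ref{accept}) holds for one sufficiently large $k$, it holds for all later $k$. Suppose instead that it fails for all large $k$. Then the iterations are eventually those of Algorithm \ref{alg}, and the proof of (\ref{etak}) gives $\eta_k=O(\mu_k^{3/4})$. Thus $\eta_k\le\sqrt{\mu_k}$ for large $k$, a contradiction. The bound on $\|z_k-z^*\|$ follows from Corollary \ref{cor:analytic}.
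\end{proof}

\section{Conclusion}\label{sec:concl}

We have extended the dual HKM predictor-corrector algorithm from the homogeneous model of an LSDFP to that of any hyperbolic program. With the step length rule of Algorithm \ref{alg}, strict complementarity is necessary and sufficient for superlinear convergence, and no auxiliary problem has to be solved for the initial iterate. One corrector step gives Q-order at least $(7-\sqrt{17})/2$, and Taylor steps give any prescribed order. We do not claim that the first of these orders is the best possible.

\begin{thebibliography}{99}

\bibitem{BPR} S.~Basu, R.~Pollack, and M.-F.~Roy. {\em Algorithms in Real Algebraic Geometry}. Springer, second edition, 2006.

\bibitem{Chua} C.~B.~Chua. Analyticity of weighted central paths and error bounds for semidefinite programming. {\em Mathematical Programming}, 115:239--271, 2008.

\bibitem{DA} J.~Dahl and E.~D.~Andersen. A primal-dual interior-point algorithm for nonsymmetric exponential-cone optimization. {\em Mathematical Programming}, 194:341--370, 2022.

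\bibitem{Garding} L.~G{\aa}rding. An inequality for hyperbolic polynomials. {\em Journal of Mathematics and Mechanics}, 8:957--965, 1959.

\bibitem{Guler} O.~G\"uler. Hyperbolic polynomials and interior point methods for convex programming. {\em Mathematics of Operations Research}, 22:350--377, 1997.

\bibitem{Halicka} M.~Halick\'a. Analyticity of the central path at the boundary point in semidefinite programming. {\em European Journal of Operational Research}, 143:311--324, 2002.

\bibitem{HV} J.~W.~Helton and V.~Vinnikov. Linear matrix inequality representation of sets. {\em Communications on Pure and Applied Mathematics}, 60:654--674, 2007.

\bibitem{HW} A.~J.~Hoffman and H.~W.~Wielandt. The variation of the spectrum of a normal matrix. {\em Duke Mathematical Journal}, 20:37--39, 1953.

\bibitem{KSS1} M.~Kojima, M.~Shida, and S.~Shindoh. Local convergence of predictor-corrector infeasible-interior-point algorithms for SDPs and SDLCPs. {\em Mathematical Programming}, 80:129--160, 1998.

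\bibitem{KSS2} M.~Kojima, M.~Shida, and S.~Shindoh. A predictor-corrector interior-point algorithm for the semidefinite linear complementarity problem using the Alizadeh-Haeberly-Overton search direction. {\em SIAM Journal on Optimization}, 9:444--465, 1999.

\bibitem{LPR} A.~S.~Lewis, P.~A.~Parrilo, and M.~V.~Ramana. The Lax conjecture is true. {\em Proceedings of the American Mathematical Society}, 133:2495--2499, 2005.

\bibitem{LM} Z.~Lu and R.~D.~C.~Monteiro. A note on the local convergence of a predictor-corrector interior-point algorithm for the semidefinite linear complementarity problem based on the Alizadeh-Haeberly-Overton search direction. {\em SIAM Journal on Optimization}, 15:1147--1154, 2005.

\bibitem{LSZ} Z.-Q.~Luo, J.~F.~Sturm, and S.~Zhang. Superlinear convergence of a symmetric primal-dual path following algorithm for semidefinite programming. {\em SIAM Journal on Optimization}, 8:59--81, 1998.

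\bibitem{MTY} S.~Mizuno, M.~J.~Todd, and Y.~Ye. On adaptive-step primal-dual interior-point algorithms for linear programming. {\em Mathematics of Operations Research}, 18:964--981, 1993.

\bibitem{MST} A.~Mohammad-Nezhad, P.~Sampourmahani, and T.~Terlaky. Ramification of weighted central paths and super-linear interior-point methods for semi-definite optimization. arXiv:2611.07080, 2026.

\bibitem{NT} Y.~Nesterov and L.~Tun\c{c}el. Local superlinear convergence of polynomial-time interior-point methods for hyperbolicity cone optimization problems. {\em SIAM Journal on Optimization}, 26:139--170, 2016.

\bibitem{OpenAI} OpenAI. Hyperbolicity cones without semidefinite lifts. Preprint, github.com/openai/math, 2026.

\bibitem{PS} F.~A.~Potra and R.~Sheng. On homogeneous interior-point algorithms for semidefinite programming. {\em Optimization Methods and Software}, 9:161--184, 1998.

\bibitem{PS2} F.~A.~Potra and R.~Sheng. A superlinearly convergent primal-dual infeasible-interior-point algorithm for semidefinite programming. {\em SIAM Journal on Optimization}, 8:1007--1028, 1998.

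\bibitem{PrS} M.~Prei{\ss} and J.~Stoer. Analysis of infeasible-interior-point paths arising with semidefinite linear complementarity problems. {\em Mathematical Programming}, 99:499--520, 2004.

\bibitem{RS} J.~Renegar and M.~Sondjaja. A polynomial-time affine-scaling method for semidefinite and hyperbolic programming. arXiv:1410.6734, 2014.

\bibitem{Sim11} C.-K.~Sim. Superlinear convergence of an infeasible predictor-corrector path-following interior point algorithm for a semidefinite linear complementarity problem using the Helmberg-Kojima-Monteiro direction. {\em SIAM Journal on Optimization}, 21:102--126, 2011.

\bibitem{Sim19} C.-K.~Sim. Interior point method on semi-definite linear complementarity problems using the Nesterov-Todd (NT) search direction: Polynomial complexity and local convergence. {\em Computational Optimization and Applications}, 74:583--621, 2019.

\bibitem{Sim} C.-K.~Sim. Superlinear convergence of an interior point algorithm on linear semi-definite feasibility problems. arXiv:2211.08215, 2022; version of August 2024.

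\bibitem{SY} A.~Skajaa and Y.~Ye. A homogeneous interior-point algorithm for nonsymmetric convex conic optimization. {\em Mathematical Programming}, 150:391--422, 2015.

\bibitem{SWM} J.~Stoer, M.~Wechs, and S.~Mizuno. High order infeasible-interior-point methods for solving sufficient linear complementarity problems. {\em Mathematics of Operations Research}, 23:832--862, 1998.

\bibitem{MW} R.~D.~C.~Monteiro and S.~J.~Wright. Local convergence of interior-point algorithms for degenerate monotone LCP. {\em Computational Optimization and Applications}, 3:131--155, 1994.

\end{thebibliography}

\appendix
\section{Appendix}

We state here the known results used above. Let $p$ be any hyperbolic polynomial of degree $\nu$ on $E$ with pointed cone $K$, and let $F=-\ln p$.

\begin{theorem}[Helton and Vinnikov \cite{HV}; Lewis, Parrilo and Ramana \cite{LPR}]\label{thm:HV}
For $s\in\inte K$ and $a,b\in E$, there are real symmetric $\nu\times\nu$ matrices $\sA,\sB$ such that
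\[
p(\xi_0s+\xi_1a+\xi_2b)=p(s)\det(\xi_0I+\xi_1\sA+\xi_2\sB)\qquad\text{for all }\xi\in\R^3.
\]
\end{theorem}

After an orthogonal change of basis, $\sA$ is diagonal. The eigenvalues of $s'=\xi_0s+\xi_1a+\xi_2b$ at $s$ are those of $\mathsf S=\xi_0I+\xi_1\sA+\xi_2\sB$. In particular, $s'\in K$ if and only if $\mathsf S\succeq0$. Differentiation gives
\[
\ip ab_s=\Tr(\sA\sB),\qquad\ip{a\circ b}{b}_s=\Tr(\sA\sB^2).
\]
If $\mathsf S\succ0$, then the eigenvalues of $b$ at $s'$ are those of $\mathsf S^{-1/2}\sB\mathsf S^{-1/2}$, and
\[
\ip{F'(s')}{b}=-\Tr(\mathsf S^{-1}\sB),\qquad\|b\|_{s'}=\|\mathsf S^{-1/2}\sB\mathsf S^{-1/2}\|_F.
\]
The following properties are standard; see \cite{Guler,NT}.

\begin{lemma}\label{lem:basic}
Let $s,s'\in\inte K$.
\begin{enumerate}[(a)]
\item We have $F''(s)s=-F'(s)$, $\|s\|_s^2=\nu$ and $s\circ a=a$. The operator $b\mapsto a\circ b$ is self-adjoint for $\ip\cdot\cdot_s$, and its spectrum lies between the least and the greatest eigenvalue of $a$ at $s$. Hence $\|a\circ b\|_s\le|a|_s\|b\|_s\le\|a\|_s\|b\|_s$.
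\item If $s'\preceq cs$, then $\|b\|_s\le c\|b\|_{s'}$ and $\|\xi\|^*_{s'}\le c\|\xi\|_s^*$ for all $b,\xi\in E$.
\item If $b\in K$, then $|b|_s\le\|b\|_s\le\ip{-F'(s)}{b}$. If $\|r\|_s^*<1$, then $-F'(s)+r\in\inte K^*$. If $\xi\in K^*$, then $\|\xi\|_s^*\le\ip\xi s$.
\end{enumerate}
\end{lemma}
\begin{proof}
The identities in (a) follow from the homogeneity of $p$. The bound on the spectrum follows from $\ip{a\circ b}{b}_s=\Tr(\sA\sB^2)$ and $\|b\|_s^2=\Tr(\sB^2)$. For (b), represent $(s',b)$ at $s$ and use $\mathsf S\preceq cI$; the second inequality follows by duality. The first claim in (c) compares the $\ell_\infty$, $\ell_2$ and $\ell_1$ norms of the nonnegative eigenvalues of $b$, and it implies the second. The third holds because $s\pm b\in K$ whenever $\|b\|_s\le1$.
\end{proof}

The Hoffman-Wielandt inequality \cite{HW} states that the Euclidean distance between the ordered eigenvalue vectors of two real symmetric matrices is at most the Frobenius norm of their difference.

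Finally, a semi-algebraic function on $(0,\mu_0]$ either vanishes near $0$ or equals $c\mu^a(1+o(1))$ as $\mu\to0$, with $c\ne0$ and $a$ rational \cite{BPR}. We used this in Lemma \ref{lem:path}(b) and in Theorem \ref{thm:main}(b). The latter is the counterpart, for hyperbolic programs, of a result of Monteiro and Wright \cite{MW} on monotone linear complementarity problems.

\end{document}
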